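\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dn}{\partial_{\nu_A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Lipschitz continuity and unboundedness of solutions to distributed and boundary elliptic optimal control problems with quadratic control costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study elliptic problems with a distributed control, a Neumann boundary control, purely quadratic control costs and a tracking-type functional of arbitrary growth. Without constraints, the critical dimension is three. For $N\le3$ all local minimizers are Lipschitz continuous, provided the monotone nonlinearity in the state equation has a polynomially bounded derivative. For every $N\ge4$ there is a strictly convex problem with a linear state equation and $C^\infty$ data whose optimal state and controls are unbounded. For weighted $L^r$-tracking in this model, with bounded weight and target, unboundedness can occur exactly when $r>2N/(N-3)$. Monotone mixed control-state constraints restore the Lipschitz continuity of minimizers and multipliers in every dimension if they bound both controls from the same side. If they bound the controls from opposite sides, Lipschitz continuity holds for $N\le3$ and can fail for every $N\ge5$.
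\end{abstract}

\section{Introduction}
Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded domain whose boundary $\Gamma$ is $C^{1,1}$. Problem (P) consists in minimizing
\begin{equation}\label{cost}
I(y,u,v)=\int_\Omega\Big(L(x,y)+\frac\lambda2u^2\Big)dx+\int_\Gamma\Big(\ell(x,y)+\frac\mu2v^2\Big)d\sigma
\end{equation}
over $(u,v)\in L^2(\Omega)\times L^2(\Gamma)$, subject to the state equation
\begin{equation}\label{state}
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad \dn y=v\ \text{ on }\Gamma,
\end{equation}
and the mixed pointwise constraints
\begin{equation}\label{mixed}
g_1(x,y)+\zeta_1(u)\le0\ \text{ in }\Omega,\qquad g_2(x,y)+\zeta_2(v)\le0\ \text{ on }\Gamma.
\end{equation}
Here $\lambda,\mu>0$, the operator $A$ is elliptic, $f$ is monotone and $\zeta_1,\zeta_2$ are strictly monotone. The integrands $L$ and $\ell$ may grow arbitrarily fast, but they are of \emph{tracking type}: for large $|y|$ they do not decrease as $|y|$ grows. We write (P$_0$) for the problem without \eqref{mixed}.

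Square integrable boundary controls do not produce bounded states when $N\ge3$. The usual derivation of optimality conditions then breaks down, and the regularity theory with it. One remedy is to add multiples of $\|u\|_{L^p(\Omega)}^p$ and $\|v\|^q_{L^q(\Gamma)}$ to the cost, with $p>N/2$ and $q>N-1$. These terms change the problem, so one would like to know whether they are needed.

We briefly review earlier work. R\"osch and Tr\"oltzsch \cite{RT} proved Lipschitz continuity of optimal controls under mixed constraints, for controls sought in $L^\infty$. Kien et al.\ \cite{Kien} obtained H\"older continuity for the regularized problem with $N\le3$ and $p=q=4$. Nhu, Tuan, Giang and Huong \cite{NTGH}, whose paper is our starting point, obtained Lipschitz continuity of minimizers and multipliers in all dimensions. They need no tracking condition, but they need both added terms. For quadratic control costs, Casas and Wachsmuth \cite{CW} showed that unconstrained local minimizers are bounded in every dimension when $L=\frac12(y-y_d)^2$. Their bootstrap uses the linear growth of $L_y$. Related fourth-order questions, which correspond to a distributed control acting alone, were studied by Frehse \cite{Frehse} and Maz'ya \cite{Mazya}; see Li \cite{Li} for recent counterexamples for polyharmonic Dirichlet problems in high dimensions.

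Our aim is to decide when the added terms can be dropped. Under the assumptions of Section~\ref{sec:ass}, the answer is as follows.
\begin{center}
\begin{tabular}{l|l|l}
constraints & all minimizers Lipschitz & smooth convex counterexample\\ \hline
none & $N\le3$ (Theorem~\ref{thm:three}) & $N\ge4$ (Theorem~\ref{thm:four})\\
$\zeta_1'\zeta_2'>0$ & every $N$ (Theorem~\ref{thm:mixed}) & none\\
$\zeta_1'\zeta_2'<0$ & $N\le3$ (Theorem~\ref{thm:mixed}) & $N\ge5$ (Theorem~\ref{thm:five})
\end{tabular}
\end{center}
Theorem~\ref{thm:three} also requires polynomial growth of $f_y$. The case $N=4$ of the last row remains open.

The main result is Theorem~\ref{thm:four}. It shows that convexity does not improve the growth exponent given by the Sobolev embedding. For $L=W(x)|y-y_d|^r/r$ and a linear state equation, minimizers are Lipschitz continuous if $2\le r\le2N/(N-3)$, and they can be unbounded for every larger $r$. The weights $W\ge0$ in our examples vanish at the singular point, and we make no claim about constant weights. For Dirichlet boundary control, the same construction gives an unbounded minimizer with $N=3$ and $r=4$ (Proposition~\ref{prop:dir}).

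As in De Giorgi's example for systems \cite{DG}, we find a homogeneous singular solution and fit the coefficient to it. For a state of degree $-\alpha$, the state and adjoint equations reduce to two equations on a hemisphere. Their operators agree only at $\alpha=(N-3)/2$, where the cost ceases to be finite. We show that any mismatch, however small, allows a nonzero solution with the sign that convexity demands.

Section~\ref{sec:pre} reduces Lipschitz continuity to boundedness of the state. Section~\ref{sec:lip} contains the regularity theorems and Section~\ref{sec:ex} the counterexamples.

\paragraph{Notation.} We put $t^\pm=\max\{\pm t,0\}$, $\R^N_+=\{x_N>0\}$ and $B_R=\{|x|<R\}$. A function and its trace share one symbol. The letters $c,C$ denote positive constants that may change from line to line.

\section{Standing assumptions, the state equation, and optimality conditions}\label{sec:pre}

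\subsection{Standing assumptions}\label{sec:ass}
\begin{enumerate}[label=(A\arabic*)]
\item $Ay=-\operatorname{div}(a\nabla y)+a_0y$, where the matrix $a$ is symmetric, Lipschitz continuous and uniformly positive definite, $0\le a_0\in L^\infty(\Omega)$ and $a_0\not\equiv0$. We set $\dn y=a\nabla y\cdot\nu$.
\item $L,\ell,f,g_1,g_2$ are Carath\'eodory functions of class $C^1$ in $y$. On bounded sets of $y$, the functions $L_y,f_y$ are bounded and Lipschitz in $y$, uniformly in $x$, while $\ell,\ell_y,g_i,g_{iy}$ are Lipschitz in $(x,y)$. Moreover $L,\ell\ge0$, $L(\cdot,0)\in L^1(\Omega)$, $f(\cdot,0)=0$ and $f_y\ge0$.
\item There is $M>0$ such that $yL_y(x,y)\ge0$ and $y\ell_y(x,y)\ge0$ for $|y|\ge M$.
\item For $i=1,2$: $\zeta_i\in C^{1,1}_{\rm loc}(\R)$, $\zeta_i(0)=0$, $\inf|\zeta_i'|>0$, $g_i(\cdot,0)\le0$ and $\zeta_i'(0)\,g_{iy}\ge0$.
\end{enumerate}
The restrictions not present in \cite{NTGH} are (A3) and, for $i=1$, the last inequality in (A4), which is somewhat stronger than the sign condition used there. Assumption (A4) covers the Lavrentiev constraint $\varepsilon u+y\le\psi$ and the bound $u\le\psi$, for Lipschitz $\psi\ge0$.

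The function $h_i=\zeta_i^{-1}(-g_i)$ is nonincreasing in $y$. If $\zeta_1'>0$, the first constraint reads $u\le h_1(x,y)$, and $h_1(\cdot,0)\ge0$. If $\zeta_1'<0$, it reads $u\ge h_1(x,y)$. The same holds for $v$. We often omit the argument $x$.

\subsection{The state equation}
For $(u,v)\in L^2(\Omega)\times L^2(\Gamma)$, equation \eqref{state} has a unique solution $y\in H^1(\Omega)$ with $f(y)\in L^1(\Omega)\cap H^1(\Omega)^*$; see \cite[Thm.~3.1]{CW}. By monotonicity, $y\in H^1(\Omega)$ depends Lipschitz continuously on the data in $H^1(\Omega)^*$. Since the zero triple is feasible, the direct method gives global minimizers of (P) and (P$_0$). \emph{Local minimizers} are understood in the norm of $L^2(\Omega)\times L^2(\Gamma)$ and have finite cost.

Let $S(b_1,b_2)$ be the solution of $Az=b_1$, $\dn z=b_2$. The operator $S$ preserves order, and it maps $L^s(\Omega)\times L^t(\Gamma)$ into $C(\overline\Omega)$ when $s>N/2$ and $t>N-1$; see \cite[Chap.~4]{Tr}.

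\begin{lemma}\label{lem:comp}
Let $w\in H^1(\Omega)$ satisfy $Aw=F_1$, $\dn w=F_2$ with integrable data, for test functions in $H^1\cap L^\infty$. If $F_i\le b_i$ on $\{w>0\}$, where $0\le b_i\in L^2$, then $w\le S(b_1,b_2)$.
\end{lemma}
\begin{proof}
Put $z=S(b_1,b_2)\ge0$ and test the equation for $w-z$ with $\min\{(w-z)^+,1\}$.
\end{proof}

\subsection{Optimality conditions}
We call a local minimizer $(\bar y,\bar u,\bar v)$ \emph{Lipschitz regular} if its components are Lipschitz continuous and there are Lipschitz continuous $\phi,\psi_1,\psi_2$ with
\begin{equation}\label{KKT}
\begin{aligned}
&A\phi+f_y(\bar y)\phi=L_y(\bar y)+g_{1y}(\bar y)\psi_1,&&\dn\phi=\ell_y(\bar y)+g_{2y}(\bar y)\psi_2,\\
&\lambda\bar u+\phi+\zeta_1'(\bar u)\psi_1=0,&&\mu\bar v+\phi+\zeta_2'(\bar v)\psi_2=0,
\end{aligned}
\end{equation}
where $\psi_i\ge0$ vanishes wherever the $i$th constraint is inactive. For (P$_0$) the terms with $\psi_i$ are absent. The bootstrap in the next proof is that of \cite{NTGH}.

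\begin{proposition}\label{prop:boot}
A local minimizer of {\rm(P)} or {\rm(P$_0$)} with $\bar y\in L^\infty(\Omega)$ is Lipschitz regular.
\end{proposition}
\begin{proof}
For (P$_0$) put $h_i=0$. Perturb the slack variables $u-h_1(y)$ and $v-h_2(y)$ by bounded functions $b_1,b_2$. Then $y-\bar y$ solves a monotone semilinear equation with bounded data. Hence $y-\bar y\in H^1\cap L^\infty$ depends differentiably on $(b_1,b_2)$; see \cite[Chap.~4]{Tr}. Let $\phi\in H^1(\Omega)$ solve
\begin{equation}\label{adj}
A\phi+(f_y-h_{1y})\phi=L_y+\lambda h_{1y}\bar u,\qquad \dn\phi-h_{2y}\phi=\ell_y+\mu h_{2y}\bar v,
\end{equation}
with all coefficients evaluated at $\bar y$. The derivative of the cost is $\int_\Omega(\phi+\lambda\bar u)b_1+\int_\Gamma(\phi+\mu\bar v)b_2$, and the constraints only fix the signs of the slack variables. Therefore
\begin{equation}\label{proj}
\bar u=\min\{-\phi/\lambda,h_1(\bar y)\},\qquad \bar v=\min\{-\phi/\mu,h_2(\bar y)\},
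\end{equation}
with $\max$ for a lower bound and with no truncation for (P$_0$). If $\psi_1,\psi_2$ are defined by the second line of \eqref{KKT}, the remaining conditions follow from \eqref{adj} and \eqref{proj}.

By \eqref{proj}, $|\bar u|,|\bar v|\le C(1+|\phi|)$. Thus $\phi$ solves a linear Robin problem with bounded coefficients and bounded data, so $\phi,\bar u,\bar v$ are bounded. Then $\bar y,\phi\in W^{1,k}(\Omega)$ for all $k<\infty$ by \cite[Lem.~2.4]{CM}. The conormal derivatives of $\bar y$ and $\phi$ are locally Lipschitz functions of $(x,\bar y,\phi)$, so they lie in $W^{1-1/k,k}(\Gamma)$. By \cite[Sect.~2.4]{Gr}, $\bar y,\phi\in W^{2,k}(\Omega)$ for all $k<\infty$. The claim now follows from \eqref{proj} and \eqref{KKT}.
\end{proof}

\section{Lipschitz continuity of minimizers and multipliers}\label{sec:lip}

\begin{theorem}\label{thm:mixed}
Assume {\rm(A1)--(A4)}. If $\zeta_1'\zeta_2'>0$, or if $N\le3$, then every local minimizer of {\rm(P)} is Lipschitz regular.
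\end{theorem}

\begin{theorem}\label{thm:three}
Assume {\rm(A1)--(A3)}, $N\le3$ and $f_y(x,y)\le C(1+|y|^m)$ for some $m\ge0$. Then every local minimizer of {\rm(P$_0$)} is Lipschitz regular.
\end{theorem}

\subsection{Problems with mixed constraints}
\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Replacing $(y,u,v)$ by $(-y,-u,-v)$ if necessary, we assume that the boundary constraint is $v\le h_2(y)$. There are two cases:
\[
\text{(a)}\ \ u\le h_1(y);\qquad\qquad\text{(b)}\ \ u\ge h_1(y)\ \text{ and }\ N\le3.
\]
Let $M_1$ be the maximum of $S(h_1(\cdot,0),h_2(\cdot,0))$ in case (a), and of $S(\bar u^+,h_2(\cdot,0))$ in case (b). Lemma~\ref{lem:comp} gives $\bar y\le M_1$.

Take $k>\max_i\|h_i(\cdot,M_1)\|_\infty$. Put $v_k=\max\{\bar v,-k\}$. Put $u_k=\max\{\bar u,-k\}$ in case (a) and $u_k=\bar u$ in case (b). There is a state $y_k$ whose controls are
\[
\tilde v_k=\min\{v_k,h_2(y_k)\},\qquad
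\tilde u_k=\begin{cases}\min\{u_k,h_1(y_k)\}&\text{in case (a)},\\ \bar u&\text{in case (b)}.\end{cases}
\]
Indeed, with $h_i(\min\{y,M_1\})$ in place of $h_i(y)$, these controls are dominated by $|\bar v|+C$ and $|\bar u|+C$. Schauder's theorem in $L^2(\Omega)\times L^2(\Gamma)$ gives a fixed point $y_k$, and Lemma~\ref{lem:comp} gives $y_k\le M_1$.

On $\{\bar y>y_k\}$ we have $\tilde u_k\ge\bar u$ and $\tilde v_k\ge\bar v$, because $h_i$ is nonincreasing. Two further applications of Lemma~\ref{lem:comp} yield
\begin{equation}\label{order}
0\le y_k-\bar y\le S(u_k-\bar u,v_k-\bar v).
\end{equation}
The new triple is feasible; in case (b) this follows from $h_1(y_k)\le h_1(\bar y)\le\bar u$. By \eqref{order} and dominated convergence, $(\tilde u_k,\tilde v_k)\to(\bar u,\bar v)$ in $L^2\times L^2$ as $k\to\infty$.

We compare the costs, with constants independent of $k$. By (A2) and (A3), $L_y$ and $\ell_y$ are bounded above for $y\le M_1$. We also have
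\begin{equation}\label{sq}
\tilde v_k^2\le v_k^2+C(y_k-\bar y).
\end{equation}
This is clear unless $\tilde v_k=h_2(y_k)<0$. In that case $v_k\le h_2(\bar y)$ gives $\tilde v_k^2-v_k^2\le(h_2(y_k)^-)^2-(h_2(\bar y)^-)^2$. The function $(h_2^-)^2$ vanishes for $y\le0$, so it is Lipschitz on $(-\infty,M_1]$, and \eqref{sq} follows. The same inequality holds for $\tilde u_k$. Next, $\bar v^2-v_k^2\ge2k(v_k-\bar v)$, and likewise for $\bar u$. Finally, \eqref{order} and duality with the bounded function $S(1,1)$ give
\[
\int_\Omega(y_k-\bar y)+\int_\Gamma(y_k-\bar y)\le CD_k,\qquad D_k:=\int_\Omega(u_k-\bar u)+\int_\Gamma(v_k-\bar v).
\]
For large $k$ we conclude that
\[
0\le I(y_k,\tilde u_k,\tilde v_k)-I(\bar y,\bar u,\bar v)\le\big(C-k\min\{\lambda,\mu\}\big)D_k,
\]
so $D_k=0$. Thus $\bar v$ is bounded below, and so is $\bar u$ in case (a). In both cases $S(\bar u^-,\bar v^-)$ is bounded, and $\bar y\ge-S(\bar u^-,\bar v^-)$ by Lemma~\ref{lem:comp}. Proposition~\ref{prop:boot} applies.
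\end{proof}

\subsection{The unconstrained problem in dimension three}
For $N=2$ all states are bounded, so let $N=3$. For $\eta\in H^{1/2}(\Gamma)$, let $E\eta$ solve $AE\eta=0$ with trace $\eta$, and put $\Lambda\eta=\dn E\eta$. By a theorem of Ne\v cas \cite[Thm.~4.24]{McL}, $\Lambda:H^1(\Gamma)\to L^2(\Gamma)$ is bounded, and $\Lambda\eta\in L^2(\Gamma)$ implies $\eta\in H^1(\Gamma)$. The first lemma is a form of Rellich's identity.

\begin{lemma}\label{lem:rellich}
There is a bounded, uniformly positive definite, symmetric form $b$ on the tangent spaces of $\Gamma$ such that, for $\eta,\xi\in H^1(\Gamma)$,
\[
\Big|\int_\Gamma\Lambda\eta\,\Lambda\xi-\int_\Gamma b(\nabla_\Gamma\eta,\nabla_\Gamma\xi)\Big|\le C\|\eta\|_{H^{1/2}(\Gamma)}\|\xi\|_{H^{1/2}(\Gamma)}.
\]
\end{lemma}
\begin{proof}
The form $b(p,p)=(a\nu\cdot\nu)(ap\cdot p)-(a\nu\cdot p)^2$ depends only on the tangential part of $p$ and is positive definite in it. By polarization and density we may take $\xi=\eta$ and $z=E\eta\in H^2(\Omega)$. Let $X$ be a Lipschitz vector field equal to $a\nu$ on $\Gamma$. The field $(a\nabla z\cdot\nabla z)X-2(X\cdot\nabla z)a\nabla z$ has normal component $b(\nabla z,\nabla z)-(\Lambda\eta)^2$. Since $Az=0$, its divergence is bounded by $C(|\nabla z|^2+z^2)$. Apply the divergence theorem.
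\end{proof}

Write $E\eta(x)=\int_\Gamma\eta\,d\omega_x$. The maximum principle gives $0<c_0\le\omega_x(\Gamma)\le1$ for all $x\in\Omega$.

\begin{lemma}\label{lem:bmo}
For $\eta\in H^1(\Gamma)$ and $x\in\Omega$ there is a number $m_x(\eta)$ such that
\[
\int_\Gamma|\eta-m_x(\eta)|^4d\omega_x\le C\|\eta\|^4_{H^1(\Gamma)},
\]
with $C$ independent of $x$ and $\eta$.
\end{lemma}
\begin{proof}
Let $d=\operatorname{dist}(x,\Gamma)$. The density of $\omega_x$ at $z$ is at most $Cd|x-z|^{-3}$. For $a_0=0$ this is contained in \cite[Thm.~3.3]{GW}, and $a_0\ge0$ only decreases $\omega_x$. The claim is therefore clear if $d$ is bounded below.

Otherwise, let $D_0,\dots,D_J$ be the surface balls of radii $2^id$ about the point of $\Gamma$ nearest to $x$, where $2^Jd$ is comparable to a fixed small radius. Let $m_x(\eta)$ be the mean of $\eta$ over $D_0$. The two-dimensional Sobolev--Poincar\'e inequality bounds the mean of $|\eta-m_x(\eta)|^4$ over $D_i$ by $C(1+i)^4\|\eta\|_{H^1}^4$. This also holds for $D_{J+1}:=\Gamma$. The density is at most $C2^{-i}/\sigma(D_i)$ on $D_i\setminus D_{i-1}$, where $D_{-1}=\emptyset$. Summing over $i$ proves the claim.
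\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Step 1: decomposition.} We have $|\bar y|\le S(|\bar u|,|\bar v|)\in W^{1,3}(\Omega)$ by Lemma~\ref{lem:comp} and \cite[Lem.~2.4]{CM}. Hence $\bar y$, $f(\bar y)$ and $f_y(\bar y)$ lie in $L^s(\Omega)$ for all $s<\infty$. Let $y_0\in H^2(\Omega)\cap H_0^1(\Omega)\subset L^\infty(\Omega)$ solve $Ay_0=\bar u-f(\bar y)$. Let $\eta$ be the trace of $\bar y$ and $w=E\eta$. Then $\bar y=y_0+w$ and $\bar v=\Lambda\eta+\dn y_0$, so $\eta\in H^1(\Gamma)$. Lemma~\ref{lem:bmo} gives
\begin{equation}\label{absw}
|w(x)-m_x(\eta)\omega_x(\Gamma)|\le C,\qquad E|\eta|\le|w|+C.
\end{equation}
Put $K=2(M+\|y_0\|_\infty)$ and, for $k\ge K$,
\[
\eta_k=(\eta-k)^+,\qquad e_k=\|\eta_k\|_{H^1(\Gamma)},\qquad s_k=\sup\{E\eta_k(x):w(x)\le K\},
\]
with $\sup\emptyset=0$. By \eqref{absw}, $s_k$ is bounded independently of $k$.

\emph{Step 2: a variation with the right sign.} Let $\xi=\eta_k+(s_k/K)\eta$ and $y_t=\bar y-tE\xi$ for $t>0$. The second term of $\xi$ ensures that $E\xi\le0$ where $w\le-K$. Together with \eqref{absw}, this gives $0\le E\xi/w\le C$ on $\{|w|\ge K\}$. By (A3), $L(y_t)\le L(\bar y)$ on this set for small $t$. On its complement $|E\xi|\le2s_k$ and $\bar y$ is bounded. Hence $L(y_t)\le L(\bar y)+Cts_k$ in $\Omega$. In the same way $\ell(y_t)\le\ell(\bar y)+Cts_k$ on $\Gamma$.

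The controls of $y_t$ are $\bar u+f(y_t)-f(\bar y)$ and $\bar v-t\Lambda\xi$. They are differentiable in $L^2$ at $t=0$, so minimality implies
\[
\lambda\int_\Omega\bar uf_y(\bar y)E\xi+\mu\int_\Gamma\bar v\,\Lambda\xi\le Cs_k.
\]
The second term of $\xi$ contributes $O(s_k)$ to the left side. Moreover $\bar uf_y(\bar y)\in H^1(\Omega)^*$ and $\dn y_0\in H^{1/2}(\Gamma)$. Therefore $\int_\Gamma\Lambda\eta\,\Lambda\eta_k\le C(s_k+\|\eta_k\|_{H^{1/2}})$. For large $k$, the function $\eta_k$ vanishes on half of each component of $\Gamma$. Lemma~\ref{lem:rellich} and Poincar\'e's inequality then give
\begin{equation}\label{cacc}
e_k^2\le C\big(s_k+\|\eta_k\|_{H^{1/2}(\Gamma)}\big).
\end{equation}

\emph{Step 3: iteration.} If $w(x)\le K$, then $m_x(\eta)\le C$ by \eqref{absw}. By Lemma~\ref{lem:bmo} and Chebyshev's inequality, $\omega_x(\{\eta>j\})\le c_0/2$ for $j\ge k_0$, where $k_0$ does not depend on $x$. Thus $\eta_j$ vanishes on a set of $\omega_x$-measure at least $c_0/2$. Applying Lemma~\ref{lem:bmo} to $\eta_j$, we get first $|m_x(\eta_j)|\le Ce_j$ and then $\int\eta_j^4\,d\omega_x\le Ce_j^4$.

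For $k>j\ge k_0$ we have $\eta_k\le\eta_j^4/(k-j)^3$ and $\eta_k\le\eta_j^7/(k-j)^6$. Since $H^1(\Gamma)\subset L^{14}(\Gamma)$, it follows that
\[
s_k\le\frac{Ce_j^4}{(k-j)^3},\qquad \|\eta_k\|_{H^{1/2}}\le C\|\eta_k\|_{L^2}^{1/2}e_j^{1/2}\le\frac{Ce_j^4}{(k-j)^3}.
\]
After enlarging $k_0$, \eqref{cacc} becomes $e_k^2\le C(k-j)^{-3}(e_j^2)^2$. Stampacchia's lemma \cite[Chap.~II, Lem.~B.1]{KS} shows that $e_k=0$ for some $k$. So $\eta$ is bounded above, and by symmetry it is bounded below. Hence $\bar y$ is bounded and Proposition~\ref{prop:boot} applies.
\end{proof}

\section{Convex problems with unbounded optimal solutions}\label{sec:ex}
In this section $\Omega\subset\R^N_+$ is a bounded $C^\infty$ domain with $\Omega\cap B_2=\R^N_+\cap B_2$. We minimize
\begin{equation}\label{model}
\begin{gathered}
\int_\Omega W(x)\Theta(y-y_d)\,dx+\frac12\|u\|^2_{L^2(\Omega)}+\frac12\|v\|^2_{L^2(\Gamma)}\\
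\text{subject to}\quad-\Delta y+y=u\ \text{ in }\Omega,\qquad\partial_\nu y=v\ \text{ on }\Gamma.
\end{gathered}
\end{equation}
Here $W\ge0$ and $y_d$ are bounded, and $\Theta\in C^2(\R)$ is even and convex with $\Theta(0)=0$. Assumptions (A1)--(A3) hold. The problem is strictly convex, so its minimizer is unique.

\begin{theorem}\label{thm:four}
Let $N\ge4$ and $r_*=2N/(N-3)$, and consider \eqref{model} without constraints.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\Theta(t)=|t|^r/r$ with $2\le r\le r_*$, the minimizer is Lipschitz regular.
\item If $\Theta(t)=|t|^r/r$ with $r>r_*$, there are $0\le W\in C(\overline\Omega)$ and $y_d\in C_c^\infty(\Omega)$ for which $\bar y$, $\bar u$ and $\bar v$ are unbounded.
\item If $\Theta(t)=\cosh t-1$, the conclusion of {\rm(ii)} holds with $W\in C^\infty(\overline\Omega)$.
\end{enumerate}
If the distributed control is fixed to zero, {\rm(ii)} and {\rm(iii)} remain true for $\bar y$ and $\bar v$.
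\end{theorem}

\begin{theorem}\label{thm:five}
Let $N\ge5$. There are $\Theta\in C^\infty(\R)$ as above, $0\le W\in C^\infty(\overline\Omega)$ and $y_d\in C_c^\infty(\Omega)$ such that, for \eqref{model} with the constraints
\begin{equation}\label{signs}
u\le0\ \text{ in }\Omega,\qquad v\ge0\ \text{ on }\Gamma,
\end{equation}
the optimal state and both optimal controls are unbounded.
\end{theorem}
The constraints \eqref{signs} satisfy (A4). If either inequality is reversed, the same data give a Lipschitz regular minimizer by Theorem~\ref{thm:mixed}.

\subsection{A sufficient optimality condition}
Let $G$ be the Neumann function of $-\Delta+1$ in $\Omega$, and put
\[
\cG u(x)=\int_\Omega G(x,\xi)u(\xi)\,d\xi,\qquad \cN v(x)=\int_\Gamma G(x,z)v(z)\,d\sigma(z).
\]
The state is $y=\cG u+\cN v$. The operators $\cG_0,\cN_0$ are defined in the same way on $\R^N_+$, with the kernel $G_0(x,\xi)=c_N(|x-\xi|^{2-N}+|x-\xi^*|^{2-N})$, where $\xi^*$ is the mirror image of $\xi$. For $N\ge4$ we have
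\begin{equation}\label{green}
0<G\le C|x-\xi|^{2-N},\qquad |G-G_0|\le C|x-\xi|^{3-N}\ \text{ if }|x|\le1.
\end{equation}
The first bound is classical. The second follows by reflecting the fundamental solution of $-\Delta+1$ across the flat part of $\Gamma$.

\begin{lemma}\label{lem:suff}
Let $F\in L^1(\Omega)$ satisfy $\cG|F|\in L^2(\Omega)$, and put $\phi=\cG F$.
\begin{enumerate}[label=\rm(\alph*)]
\item Without constraints, assume $\cG|F|\in L^2(\Gamma)$. Put $\bar v=-\phi$ and $\bar u=-\phi$, or $\bar u=0$ if $u$ is fixed to zero.
\item Under \eqref{signs}, assume $\cG F^-\in L^2(\Gamma)$. Put $\bar u=-\phi^+$ and $\bar v=\phi^-$.
\end{enumerate}
If $\bar y=\cG\bar u+\cN\bar v$ satisfies $F\bar y\in L^1(\Omega)$ and $W\Theta'(\bar y-y_d)=F$, then $(\bar y,\bar u,\bar v)$ is the minimizer.
\end{lemma}
\begin{proof}
The cost is finite, since $W\Theta(\bar y-y_d)\le F(\bar y-y_d)$. By convexity, the cost of any feasible $(y,u,v)$ exceeds it by at least
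\[
\int_\Omega\big(F(y-\bar y)+\bar u(u-\bar u)\big)+\int_\Gamma\bar v(v-\bar v)
=\int_\Omega(\phi+\bar u)(u-\bar u)+\int_\Gamma(\phi+\bar v)(v-\bar v),
\]
and both integrands on the right are nonnegative. In case (a), the equality is Fubini's theorem. In case (b) we have $v,\bar v\ge0$ and $\cG F^-\in L^2(\Gamma)$, so Tonelli's theorem gives $\int_\Omega F\cN v=\int_\Gamma\phi v\in(-\infty,\infty]$. For $v=\bar v$ this number is finite, because $F\cN\bar v=F\bar y-F\cG\bar u$.
\end{proof}

We therefore look for a source $F$ that has the sign of the state it generates.

\subsection{Homogeneous singular solutions}
Let $\Sp$ be the open upper hemisphere of dimension $n=N-1\ge2$, and let $\Delta_S$ be its Laplace--Beltrami operator.

\begin{lemma}\label{lem:hemi}
Let $\kappa_1,\kappa_2>0$ and $\kappa_1\ne\kappa_2$. There is $F\in C_c^\infty(\Sp)$, $F\not\equiv0$, such that the solution of
\begin{equation}\label{hemi}
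\begin{aligned}
-\Delta_SY+\kappa_1Y&=0,&\quad-\Delta_S\Phi+\kappa_2\Phi&=F&&\text{in }\Sp,\\
\partial_\nu Y&=-\Phi,&\partial_\nu\Phi&=0&&\text{on }\partial\Sp
\end{aligned}
\end{equation}
satisfies $Y>0$ on $\supp F^+$ and $Y<0$ on $\supp F^-$.
\end{lemma}
\begin{proof}
Let $G_1,G_2$ be the Neumann functions for $\kappa_1,\kappa_2$. Then
\[
Y(x)=-\int K(x,\xi)F(\xi)\,d\xi,\qquad K(x,\xi)=\int_{\partial\Sp}G_1(x,z)G_2(\xi,z)\,d\sigma(z).
\]
The kernel $K$ is smooth on $\Sp\times\Sp$. It suffices to find a compactly supported signed measure $F$ with the stated property, since the strict inequalities survive a small mollification.

\emph{Step 1: expansion at the pole.} Use normal coordinates $x\in\R^n$, $|x|<\pi/2$, centered at the pole. Our measure will be invariant under the group $O(1)\times O(n-1)$, so we replace $G_i(x,\cdot)$ by its average over this group. The invariant harmonic polynomials of degree at most five are spanned by
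\[
H_0=1,\quad H_2=nx_1^2-|x|^2,\quad H_4=(n+2)(n+4)x_1^4-6(n+2)x_1^2|x|^2+3|x|^4.
\]
For $k=0,2,4$, let $Y_k=R_k(|x|)H_k$ and $Z_k=\tilde R_k(|x|)H_k$ solve $\Delta_SY_k=\kappa_1Y_k$ and $\Delta_SZ_k=\kappa_2Z_k$, with $R_k(0)=\tilde R_k(0)=1$. The functions $R_k,\tilde R_k$ are even and analytic. Since $\Delta(|x|^2H_k)=(4k+2n)H_k$, their power series satisfy
\begin{equation}\label{mismatch}
\tilde R_k(s)-R_k(s)=\frac{\kappa_2-\kappa_1}{4k+2n}\,s^2+O(s^4).
\end{equation}
The radial equations show that $s^kR_k$ and $s^k\tilde R_k$ have positive derivatives on $(0,\pi/2]$. By Green's formula, the coefficient of $H_k$ in $G_1(x,\cdot)|_{\partial\Sp}$ is therefore a positive multiple of $Y_k(x)$.

The rest of $G_1(x,\cdot)|_{\partial\Sp}$ is a smooth function of $x$ with values in $L^2(\partial\Sp)$. By rotation invariance, it is orthogonal on each sphere $|x|=s$ to all polynomials of degree at most five. Hence it is $O(|x|^6)$. The same holds for $G_2$ and $Z_k$, and Parseval's identity gives
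\begin{equation}\label{expand}
K(x,\xi)=\sum_{k=0,2,4}\gamma_kY_k(x)Z_k(\xi)+O(|x|^6|\xi|^6),\qquad \gamma_k>0.
\end{equation}

\emph{Step 2: three weights.} On the hyperboloid $\{H_2=1\}$, the function $H_4$ is a quadratic polynomial in $T=|x|^2$:
\[
H_4=p(T):=n^{-2}\big[-2(n+4)(n-1)T^2-4(n^2-4)T+(n+2)(n+4)\big].
\]
It is strictly decreasing for $T>0$. Put $T_j=j+1$ for $j=1,2,3$, and
\[
\vartheta=(\kappa_2-\kappa_1)\Big(\frac1{2n+8}-\frac1{2n}\Big)\neq0.
\]
Since $1,T,p(T)$ span the quadratic polynomials, the system
\begin{equation}\label{limit}
\sum_jm_j=0,\qquad\vartheta\sum_jm_jT_j=-1,\qquad\sum_jm_jp(T_j)=0
\end{equation}
has a unique solution. No $m_j$ vanishes, for otherwise $p$ would take the same value at two of the $T_j$.

\emph{Step 3: concentration at the pole.} Let $Y_k^\varepsilon(x)=\varepsilon^{-k}Y_k(\varepsilon x)=R_k(\varepsilon|x|)H_k(x)$, and define $Z_k^\varepsilon$ in the same way. On the sphere $|x|^2=T_j$, the value $1$ is interior to the range of $H_2$. For small $\varepsilon$ we can therefore choose points $x_j^\varepsilon$ with
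\[
|x_j^\varepsilon|^2=T_j,\qquad(Y_2^\varepsilon-Y_0^\varepsilon)(x_j^\varepsilon)=\varepsilon^3\sign m_j.
\]
Then $H_2(x_j^\varepsilon)=1+O(\varepsilon^2)$, and \eqref{mismatch} gives $(Z_2^\varepsilon-Z_0^\varepsilon)(x_j^\varepsilon)=\varepsilon^2\vartheta T_j+O(\varepsilon^3)$. Consider the system
\[
\sum_jm_j^\varepsilon Z_0^\varepsilon(x_j^\varepsilon)=\frac{\gamma_2}{\gamma_0}\varepsilon^6,\qquad
\sum_jm_j^\varepsilon Z_2^\varepsilon(x_j^\varepsilon)=-\varepsilon^2,\qquad
\sum_jm_j^\varepsilon Z_4^\varepsilon(x_j^\varepsilon)=0.
\]
Subtract the first equation from the second and divide the difference by $\varepsilon^2$. The resulting system tends to \eqref{limit}. It is thus solvable for small $\varepsilon$, and $m_j^\varepsilon\to m_j$.

Let $F$ be the invariant measure with mass $m_j^\varepsilon$ on the orbit of $\varepsilon x_j^\varepsilon$, for $j=1,2,3$. By \eqref{expand},
\[
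Y(\varepsilon x)=\gamma_2\varepsilon^6(Y_2^\varepsilon-Y_0^\varepsilon)(x)+O(\varepsilon^{12})\qquad\text{for }|x|\le2.
\]
On the $j$th orbit, $Y=\gamma_2\varepsilon^9\sign m_j+O(\varepsilon^{12})$. For small $\varepsilon$ this has the sign of $m_j^\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
(i) By \eqref{green}, the kernel of $F\mapsto\cG\cG F+\cN\cG F$ is at most $C|x-\xi|^{3-N}$. This operator is the product of the control-to-state map and its adjoint. By the Hardy--Littlewood--Sobolev inequality, the control-to-state map is therefore bounded into $L^{r_*}(\Omega)$. So the cost is differentiable, and $\bar y=-\cG\cG F-\cN\cG F$ with $F=W\Theta'(\bar y-y_d)$.

We now use the argument of Brezis and Kato \cite{BK}. For every $k\ge1$,
\[
|\bar y|\le C_k+\mathcal T_k|\bar y|,\qquad \mathcal T_kw(x):=C\int_{\{|\bar y|>k\}}|x-\xi|^{3-N}|\bar y|^{r_*-2}w\,d\xi.
\]
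Fix $s\in[r_*,\infty)$. Since $|\bar y|^{r_*-2}\in L^{N/3}(\Omega)$, the positive operator $\mathcal T_k$ has norm at most $\frac12$ on both $L^{r_*}$ and $L^s$ when $k$ is large. Iterating the inequality gives $\bar y\in L^s(\Omega)$. As $s$ is arbitrary, $\bar y$ is bounded, and Proposition~\ref{prop:boot} applies.

(ii), (iii) Fix $0<\alpha<(N-3)/2$. In case (ii) we also require $\alpha(r-2)>3$, which is possible because $r>r_*$. The numbers
\[
\kappa_1=\alpha(N-2-\alpha),\qquad\kappa_2=(\alpha+1)(N-3-\alpha)
\]
are positive, and $\kappa_2-\kappa_1=N-3-2\alpha\ne0$. Let $F_S,\Phi,Y$ be given by Lemma~\ref{lem:hemi}. With $\theta=x/|x|$, put $F_\infty=|x|^{-\alpha-3}F_S(\theta)$. The potentials $\cG_0F_\infty$ and $-\cN_0\cG_0F_\infty$ converge away from the origin and are homogeneous. Their angular parts solve \eqref{hemi}, so they equal $|x|^{-\alpha-1}\Phi(\theta)$ and $|x|^{-\alpha}Y(\theta)$.

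Let $F=\chi F_\infty$, where $0\le\chi\in C_c^\infty(B_1)$ equals one near $0$. Define $\phi,\bar u,\bar v,\bar y$ as in Lemma~\ref{lem:suff}(a). From \eqref{green} and the usual estimates for convolutions of powers, we obtain
\[
\cG|F|\le C|x|^{-\alpha-1},\qquad\phi=|x|^{-\alpha-1}\Phi(\theta)+O(|x|^{-\alpha}).
\]
In particular $\cG|F|$ is square integrable on $\Omega$ and on $\Gamma$, because $2\alpha+2<N-1$. Applying \eqref{green} again gives, as $x\to0$,
\[
\cG\bar u=o(|x|^{-\alpha}),\qquad\cN\bar v=|x|^{-\alpha}\big(Y(\theta)+o(1)\big).
\]
Hence $\bar y$ and $\bar v$ are unbounded, and so is $\phi$ in $\Omega$. Moreover $F\bar y\in L^1(\Omega)$, and there is $\rho>0$ such that
\begin{equation}\label{lower}
\pm\bar y\ge c|x|^{-\alpha}\qquad\text{on }\supp F^\pm\cap\{0<|x|\le\rho\}.
\end{equation}

Choose $0\le\chi_\pm\in C_c^\infty(\Omega)$ with $\chi_\pm=1$ on $\supp F^\pm\setminus B_\rho$ and $\chi_\pm=0$ on $\supp F^\mp$. Let $y_d$ be a large multiple of $\chi_--\chi_+$. Then $\pm(\bar y-y_d)>0$ on $\supp F^\pm\setminus\{0\}$. Define
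\begin{equation}\label{weight}
W=F/\Theta'(\bar y-y_d)\ \text{ on }\supp F\setminus\{0\},\qquad W=0\ \text{ elsewhere}.
\end{equation}
This weight is nonnegative, and it is smooth away from the origin. In case (ii), \eqref{lower} gives $W\le C|x|^{\alpha(r-2)-3}$ near $0$, so $W$ is continuous. In case (iii), interior estimates show that on $\supp F$ each derivative of $F$ and $\bar y$ grows at most like a power of $1/|x|$. On the other hand $|\sinh\bar y|\ge c\exp(c|x|^{-\alpha})$ there, near $0$. Thus all derivatives of $W$ tend to zero at the origin. Lemma~\ref{lem:suff} completes the proof.
\end{proof}

For Dirichlet control the same mechanism works in three dimensions.

\begin{proposition}\label{prop:dir}
Let $N\ge3$ and $r>2N/(N-1)$. For $v\in L^2(\Gamma)$, let $Pv$ be its harmonic extension to $\Omega$. There are $0\le W\in C(\overline\Omega)$ and $y_d\in C_c^\infty(\Omega)$ such that the minimizer of $\frac1r\int_\Omega W|Pv-y_d|^r+\frac12\|v\|^2_{L^2(\Gamma)}$ is unbounded.
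\end{proposition}
\begin{proof}
Choose $0<\alpha<(N-1)/2$ with $\alpha(r-2)>1$. Put $\kappa_1=\alpha(N-2-\alpha)$ and $\kappa_2=(\alpha-1)(N-1-\alpha)$. These numbers are distinct. Both exceed $-n$, where $n$ is the first Dirichlet eigenvalue of $\Sp$, so $R_k,\tilde R_k>0$ on $[0,\pi/2]$. Hence \eqref{expand}, and with it the rest of the proof of Lemma~\ref{lem:hemi}, holds with Poisson kernels in place of $G_1,G_2$. This gives $F_S$ and $Y$ with the same sign property for the boundary conditions $\Phi=0$, $Y=\partial_\nu\Phi$.

Let $F_\infty=|x|^{-\alpha-1}F_S(\theta)$, and let $P_0$ be the Poisson operator of $\R^N_+$. Then $-P_0P_0^*F_\infty=|x|^{-\alpha}Y(\theta)$. Put $F=\chi F_\infty$, $\bar v=-P^*F$ and $\bar y=P\bar v$. The kernels of $P$ and $P_0$ differ by a bounded function for $|x|\le1$. Hence $P^*|F|\le C|x|^{-\alpha}\in L^2(\Gamma)$ and $\bar y=|x|^{-\alpha}Y(\theta)+O(1)$ near $0$, so $\bar v$ is unbounded. Define $y_d$ as before and $W$ by \eqref{weight}, with $\Theta=|t|^r/r$. Then $W\le C|x|^{\alpha(r-2)-1}$ near $0$. The convexity argument of Lemma~\ref{lem:suff} shows that $\bar v$ is optimal.
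\end{proof}

\subsection{Constraints of opposite orientation}
Under \eqref{signs}, only $u$ can lower the state and only $v$ can raise it. We let the two controls overshoot in turn, at smaller and smaller scales. The next lemma provides the two steps.

\begin{lemma}\label{lem:steps}
Let $N\ge5$. There are $F_{\rm I},F_{\rm II}\in C_c^\infty(\overline{\R^N_+}\setminus\{0\})$, with $F_{\rm I}\ge0$, such that the functions
\[
Q_{\rm I}=1-\cG_0\cG_0F_{\rm I},\qquad Q_{\rm II}=-1+\cN_0\big[(\cG_0F_{\rm II})^-\big]
\]
satisfy $Q_{\rm I}(0)<0$, $|Q_{\rm I}(0)|\,Q_{\rm II}(0)>2$, and
\[
\pm Q_J>0,\quad\pm\cG_0F_J>0\qquad\text{on }\supp F_J^\pm,\quad J={\rm I},{\rm II}.
\]
\end{lemma}
\begin{proof}
Let $F_{\rm I}\ge0$ be smooth, radial, nonzero and supported in $1\le|x|\le2$. Then $\cG_0\cG_0F_{\rm I}$ is its iterated Newtonian potential in $\R^N$. It is finite because $N\ge5$, and it is strictly decreasing in $|x|$. Scale $F_{\rm I}$ so that this potential exceeds $1$ at the origin and is less than $1$ for $|x|\ge1$.

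For the second profile, let $\varsigma$ be the uniform probability measure on the ring $\Sigma=\{|x|=1,\ x_N=\frac12\}$, and let $e=(0,\dots,0,1)$. Consider the measure $F=(1-\varepsilon)\varsigma-\delta_e$. For $z\in\partial\R^N_+$ and $t=|z|$,
\begin{gather*}
\cG_0F(z)=2c_N(1+t^2)^{1-N/2}\big[(1-\varepsilon)m(t)-1\big],\\
m(t):=\int\Big(1-\frac{2\xi\cdot z}{1+t^2}\Big)^{1-N/2}d\varsigma(\xi).
\end{gather*}
The fraction has mean zero and absolute value at most $\sqrt3/2$. By strict convexity, $m(t)-1$ is comparable to $t^2/(1+t^2)^2$. For small $\varepsilon$, the function $v=(\cG_0F)^-$ on $\partial\R^N_+$ therefore satisfies
\begin{gather*}
v\le C\varepsilon(1+t^2)^{1-N/2},\qquad v\ge c\varepsilon\ \text{ for }t\le c\sqrt\varepsilon,\\
v=0\ \text{ for }C\sqrt\varepsilon\le t\le c/\sqrt\varepsilon.
\end{gather*}
The potential $V=\cN_0v$ is constant on $\Sigma$, and
\[
V|_\Sigma=2c_N\int(1+t^2)^{1-N/2}m(t)v(z)\,dz>V(e)>0.
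\]
The bounds on $v$ give $V|_\Sigma\le C\varepsilon^{(N-1)/2}$ and $V(0)\ge c\varepsilon^{3/2}$. Since $N\ge5$, the ratio $V(0)/V|_\Sigma$ tends to infinity as $\varepsilon\to0$.

Fix a small $\varepsilon$, divide $F$ by a number strictly between $V(e)$ and $V|_\Sigma$, and convolve with a radial mollifier of small radius. Call the result $F_{\rm II}$. By the mean value property, the mollification does not change the potential on $\partial\R^N_+$. This proves the assertions about $Q_{\rm II}$. The sign condition on $\cG_0F_{\rm II}$ holds because $\cG_0F$ tends to $+\infty$ at $\Sigma$ and to $-\infty$ at $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
For $F\in C^\infty(\overline\Omega)$, put $y[F]=-\cG[(\cG F)^+]+\cN[(\cG F)^-]\in C(\overline\Omega)$.

\emph{Step 1: inserting one profile.} Suppose that $b=y[F](0)\neq0$. Let $(J,j)=({\rm I},2)$ if $b>0$ and $(J,j)=({\rm II},1)$ if $b<0$. Put $F^\rho=|b|\rho^{-j-2}F_J(\cdot/\rho)$. By \eqref{green},
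\begin{equation}\label{bubble}
\cG|F^\rho|\le C\rho^{-j}(1+|x|/\rho)^{2-N}.
\end{equation}
As $\rho\to0$, this tends to zero in $L^2(\Omega)$, and uniformly outside each neighborhood of $0$. We also have $\|F^\rho\|_{L^1}\to0$. Since $F_{\rm I}^-=0$, we have $\|\cG(F^\rho)^-\|_{L^2(\Gamma)}\to0$ as well.

For real $s,t$ one has $|(s+t)^\pm-s^\pm-t^\pm|\le\min\{|s|,|t|\}$. The function $\min\{|\cG F|,|\cG F^\rho|\}$ tends to zero in $L^k(\Omega)$ and $L^k(\Gamma)$ for all $k<\infty$. Hence
\[
y[F+F^\rho]-y[F]-y[F^\rho]\to0\quad\text{uniformly on }\overline\Omega.
\]
For $J={\rm I}$, the boundary term of $y[F^\rho]$ vanishes. For $J={\rm II}$, its distributed term is $O(\rho)$. By \eqref{bubble}, the remaining term is in both cases at most $C(1+|x|/\rho)^{2+j-N}$ in absolute value. Rescaling it and using \eqref{green}, we find
\begin{equation}\label{insert}
\begin{aligned}
y[F+F^\rho]&\to y[F]&&\text{uniformly outside each neighborhood of }0,\\
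y[F+F^\rho](\rho x)&\to|b|Q_J(x)&&\text{uniformly for bounded }x.
\end{aligned}
\end{equation}
Likewise $\rho^j\cG(F+F^\rho)(\rho x)\to|b|\cG_0F_J(x)$ uniformly for bounded $x$.

\emph{Step 2: iteration.} Choose $F_0\in C_c^\infty(\Omega)$ with $F_0\le0$, $F_0\not\equiv0$ and $\cG F_0<-1$ on $\supp F_0$. Then $y[F_0](0)>0$. Define $F_k=F^{\rho_k}$ by applying Step 1 to $F_0+\dots+F_{k-1}$. Write
\[
y_k=y[F_0+\dots+F_k],\qquad\phi_k=\cG(F_0+\dots+F_k),\qquad b_k=y_k(0).
\]
By Step 1 and Lemma~\ref{lem:steps}, we can take each $\rho_k$ so small that the following hold.
\begin{enumerate}[label=(\alph*)]
\item The sets $\supp F_k$ are disjoint and shrink to $0$. The $b_k$ alternate in sign, and $|b_k|\ge2|b_{k-2}|$.
\item On $\supp F_i^\pm$ we have $\pm\phi_k>1$ for $0\le i\le k$, and $c|b_{i-1}|<\pm y_k<C|b_{i-1}|$ for $1\le i\le k$. Here $c,C$ depend only on $Q_{\rm I}$ and $Q_{\rm II}$.
\item For $k\ge1$, the numbers $(1+|b_{k-1}|)\|F_k\|_{L^1}$, $\|\cG|F_k|\|_{L^2(\Omega)}$ and $\|\cG F_k^-\|_{L^2(\Gamma)}$ are at most $2^{-k}$. So is $|y_k-y_{k-1}|+|\phi_k-\phi_{k-1}|$ on $\{|x|\ge2^{-k}\}$.
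\end{enumerate}
In (b), the case $i=k$ comes from the rescaled limits. The cases $i<k$ persist because they are strict inequalities on compact sets away from $0$.

Let $F=\sum_kF_k$, and define $\phi,\bar u,\bar v,\bar y$ as in Lemma~\ref{lem:suff}(b). By (c), $\phi_k\to\phi$ in $L^1(\Omega)$ and in $L^1(\Gamma)$, so $y_k\to\bar y$ in $L^1(\Omega)$. Both sequences also converge locally uniformly away from $0$. Thus (b) holds for $\phi$ and $\bar y$ with non-strict inequalities. With (c), this gives all the integrability assumptions of Lemma~\ref{lem:suff}. Moreover $\bar y$ is unbounded above and below. Since $\cG\bar u\le\bar y\le\cN\bar v$, both controls are unbounded.

\emph{Step 3: the functional.} Near each $\supp F_k$ the function $\phi$ is smooth and nonzero. Hence $\bar u$, $\bar v$ and $\bar y$ are smooth there. Choose $y_d\in C_c^\infty(\Omega)$ with $y_d>\bar y$ on $\supp F_0$ and $y_d=0$ near the other supports. Let $\beta$ be smooth and nonincreasing, with $\beta=1$ on $(-\infty,0]$ and $\beta=0$ on $[1,\infty)$. For a summable sequence $d_i>0$, put
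\[
\tau(t)=\sum_{i\ge1}d_i\beta(|t|-i),\qquad\Theta(t)=\int_0^t\frac{s}{\tau(s)}\,ds.
\]
Then $\Theta$ is smooth, even and convex. The weight $W$ defined by \eqref{weight} is nonnegative, and it is smooth away from $0$.

For large $k$, (a) and (b) give $|\bar y|>k$ on $\supp F_k$. On that set,
\[
W=\frac{F_k}{\bar y}\sum_{i\ge k}d_i\beta(|\bar y|-i).
\]
Let the $d_i$ decrease so fast that the $C^k$ norm of this function is at most $1/k$. Then all derivatives of $W$ tend to zero at the origin, so $W\in C^\infty(\overline\Omega)$. By Lemma~\ref{lem:suff}, $(\bar y,\bar u,\bar v)$ is the minimizer.
\end{proof}

\end{document}
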